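# Certifying Fast Mixing of Markov Random Fields: The Dependency Bound Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling on a pairwise Markov random field (MRF) mixes quickly when a matrix of edge strengths has norm below one, and Liu and Domke showed how to project onto this set. On graphs of degree $\Delta$, the condition can be pessimistic by a factor of order $\Delta$. This paper shows that, unless P = NP, every efficient test for general MRFs loses the same factor in the worst case. Given parameters of norm at most one, it is NP-hard to tell whether multiplying them by $1.01$ allows exponentially slow mixing, or whether every multiple up to $\Omega(\Delta)$ mixes in $O(n\log n)$ steps for all univariate terms. The models have $\mathrm{poly}(\Delta)$ states per variable. If the univariate terms are fixed at zero, a gap of $\Omega(\Delta/\log\Delta)$ remains.

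## 1 Introduction

Gibbs sampling is a standard tool for approximate inference in MRFs, but it can need exponential time. One remedy is to replace the model by a nearby one that provably mixes quickly. Domke and Liu [10] proposed this for Ising models, and Liu and Domke [19] extended it to general pairwise MRFs. They bound the dependency of one variable on another by the strength of the edge between them, and project onto a norm ball of the resulting matrix. Their experiments use a larger ball than the theory allows, and they attribute the gain to looseness in the bound. This raises the question of how much better a set can be while still admitting efficient projection.

For Ising models, much sharper conditions are now known, which use the signs of the interactions as well as their sizes [12, 2, 24, 14]. Negative results are of two kinds. Phase transitions and hardness of sampling [23] show that some models just outside the ball are bad when the degree is large, but they leave open whether the good models can be recognized. Bhatnagar, Bogdanov and Mossel [5] prove that estimating convergence is hard for chains specified by arbitrary circuits. We know of no earlier inapproximability result for the temperature at which Gibbs sampling on a given MRF stops being fast.

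This paper determines the best achievable factor, which is $\Theta(\Delta)$ (Section 4). The bound of [19] attains it, and improving on it by more than a constant is NP-hard. Further, for any fast-mixing set with free univariate terms and an efficient projection, there are directions in which the set extends at most one percent past the ball of [19], although fast mixing persists $\Omega(\Delta)$ times farther (Section 5). The main technical ingredient is a hardness result for sparse eigenvalues in which the degree does not grow with the number of nonzero entries allowed (Section 6).

## 2 Notation

An MRF has $n$ variables with values in $[L]=\{1,\dots,L\}$, a graph with edge set $\mathcal E$, an $L\times L$ table $\theta^{ij}$ on each edge, and univariate terms $h$. Its distribution is
$$p(x;\theta,h)\propto\exp\Big(\sum_{\{i,j\}\in\mathcal E}\theta^{ij}(x_i,x_j)+\sum_i h_i(x_i)\Big).$$
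Here $\theta^{ji}$ is the transpose of $\theta^{ij}$, and $\theta^{ij}=0$ on non-edges. The parameters $s\theta$ describe the same interactions at inverse temperature $s$.

One step of Gibbs sampling resamples a uniformly chosen variable given all the others. We write $\mathbb E_i$, $\mathrm{Var}_i$ and $\mathrm{Cov}_i$ for moments conditional on $x_{-i}$. Unmarked vector norms are Euclidean. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum.

## 3 Background Theory on Mixing and Constraint Satisfaction

This section collects the known results that are used below.

**Definition 1.** The **mixing time** $\tau(\epsilon)$ is the number of steps needed to come within total variation distance $\epsilon$ of $p$ from every start. The **relaxation time** is the inverse spectral gap,
$$t_{\rm rel}=\sup_{f\text{ nonconstant}}\frac{n\,\mathrm{Var} f}{\sum_i\mathbb E\,\mathrm{Var}_i f}.$$

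The appendix of [19] bounds the dependency of variable $i$ on variable $j$, for every $h$, by
$$R_{ij}(\theta)=\tfrac14\max_{a,b}\ \mathrm{range}\big(\theta^{ij}_{\cdot a}-\theta^{ij}_{\cdot b}\big),$$
where the range of a vector is its largest entry minus its smallest. The matrix $R$ is symmetric. The algorithms of [19] use the larger quantity $\frac12\max_{a,b}\|\theta^{ij}_{\cdot a}-\theta^{ij}_{\cdot b}\|_\infty$. Our hardness results hold for both versions.

**Theorem 2** [11, 15, 19, 25]. *If $\|R(\theta)\|<1$ in the spectral norm or the $\infty$-norm, then for every $h$,*
$$\tau(\epsilon)\le\Big\lceil\frac{n}{1-\|R\|}\ln\frac n\epsilon\Big\rceil,\qquad t_{\rm rel}\le\frac{n}{1-\|R\|}.$$

Slow mixing will come from the usual conductance bound.

**Lemma 3** [18, Chapters 7 and 13]. *Suppose the configurations are partitioned into $S_+,S_0,S_-$, and no single update moves between $S_+$ and $S_-$. Then $\tau(1/4)$ and $t_{\rm rel}$ are both at least $\min\{p(S_+),p(S_-)\}/(4p(S_0))$.*

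The reduction starts from a constraint satisfaction problem.

**Definition 4.** A **constraint graph** of degree $d$ with $q$ labels is a loopless $d$-regular multigraph on a vertex set $V$. Each edge is viewed as two opposite arcs. Each arc $e$ carries a matrix $\Phi_e\in\{0,1\}^{q\times q}$, and its reverse carries the transpose. A labeling $(a_u)$ satisfies $e:u\to v$ if $\Phi_e(a_u,a_v)=1$. The graph is **satisfiable** if some labeling satisfies every arc.

**Theorem 5** [3, 21, 13]. *For every $\delta>0$ there are $d$ and $q$ such that the following is NP-hard. Given a bipartite constraint graph of degree $d$ with $q$ labels, decide whether it is satisfiable or every labeling satisfies at most a $\delta$ fraction of its arcs.*

This is usually stated with constant left and right degrees $d_1,d_2$. To make them equal, take $d_1$ copies of each left vertex and $d_2$ of each right vertex, and join all copies of adjacent vertices. Choosing a random copy of each vertex shows that the optimum is unchanged.

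Finally, a **$\mu$-expander** on $m$ vertices is a regular multigraph, with loops allowed, whose normalized adjacency matrix $Y$ satisfies $\|Y-\frac1m\mathbf 1\mathbf 1^T\|_2\le\mu$. For each $\mu>0$ these can be built in polynomial time for every $m$, with degree depending only on $\mu$: add loops to the expanders used in [8] and take a power.

## 4 Hardness for Markov Random Fields

The main result is the following. Section 6 gives the construction, and the Appendix contains the supporting proofs.

**Theorem 6.** *For every rational $\gamma\in(0,1]$ there are $c,C>0$ such that the following problem is NP-hard for every integer $\Delta\ge C$. The input is a rational $\theta$ on a graph of maximum degree at most $\Delta$, with $L\le\Delta^C$ states and*
$$\|R(\theta)\|_2\le\|R(\theta)\|_\infty\le1.$$
*The task is to distinguish two cases.*

- ***Fast.** For all $0\le s\le c\Delta$ and all $h$, the model $(s\theta,h)$ has $t_{\rm rel}\le(1+\gamma)n$, and $\tau(\epsilon)\le C_\Delta\, n\ln(n/\epsilon)$ for all $\epsilon\le1/2$.*
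- ***Slow.** For every $s\ge1+\gamma$ there is an $h$ such that $(s\theta,h)$ has $t_{\rm rel}\ge e^{cn}$ and $\tau(1/4)\ge e^{cn}$. For $s\ge C\ln\Delta$ one can take $h=0$.*

Here $C_\Delta$ depends only on $\Delta$. Theorem 2 certifies every $s<1$ in both cases. In the slow case that guarantee is tight to within $1+\gamma$. In the fast case the relaxation time is nearly that of independent variables over a range $\Omega(\Delta)$ times as long.

To see that the order $\Delta$ is best possible, define the **mixing threshold**
$$s^*(\theta)=\sup\{s:\ (s'\theta,h)\text{ has }t_{\rm rel}\le2n\text{ for all }0\le s'\le s\text{ and all }h\}.$$

**Theorem 7.** *On graphs of maximum degree $\Delta$, if $R(\theta)\neq0$ then, in either norm,*
$$\frac1{2\|R(\theta)\|}\le s^*(\theta)\le\frac{\Delta\ln3}{2\|R(\theta)\|}.$$
*Thus the dependency bound approximates $s^*$ within a factor $\Delta\ln3$. There is an absolute constant $c_0>0$ such that, for all large $\Delta$, approximating $s^*$ within a factor $c_0\Delta$ is NP-hard.*

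*Proof.* The lower bound is Theorem 2. For the upper bound, take an edge with $R_{ij}\ge\|R\|/\Delta$. By a limit of univariate terms, freeze all other variables, restrict $i$ and $j$ to the two states each that attain $R_{ij}$, and cancel the remaining fields. This leaves two spins with law proportional to $\exp(sR_{ij}\sigma_i\sigma_j)$.

Put $t=\tanh(sR_{ij})$. The function $\sigma_i+\sigma_j$ has variance $2(1+t)$ and total conditional variance $2(1-t^2)$. Hence $\sup_ht_{\rm rel}\ge n/(1-t)$, which exceeds $2n$ once $sR_{ij}>\frac12\ln3$.

For hardness, take $\gamma=1$ in Theorem 6. Fast instances have $s^*\ge c\Delta$, and large slow instances have $s^*\le2$. ∎

## 5 Limits on Projection

Let $\mathcal C$ be a family of parameter sets, one for each graph and number of states. Call $\mathcal C$ **usable** if the following hold for each fixed degree and number of states:

1. its members have $\tau(1/4)\le e^{o(n)}$, uniformly;
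2. the Euclidean distance from a rational point to $\mathcal C$ can be computed to within $1/n$ in polynomial time.

Any fast-mixing set with a polynomial-time Euclidean projection is usable. Convexity is not required.

**Corollary 8.** *Assume P ≠ NP. Let $\mathcal C$ be usable, and take $\gamma,C,\Delta$ as in Theorem 6.*

*(a) If membership in $\mathcal C$ does not depend on $h$, as in [19], then $((1+\gamma)\theta,0)\notin\mathcal C$ for infinitely many fast instances $\theta$.*

*(b) Without that assumption, $(\lceil C\ln\Delta\rceil\theta,0)\notin\mathcal C$ for infinitely many fast instances $\theta$.*

*Proof.* Let $s$ be the multiplier in question. Let $\theta$ be a slow instance from the reduction, with the $h$ supplied by Lemma 12 below. In case (b) this is $h=0$.

Suppose $(\theta',h')\in\mathcal C$ is within distance $3/n$ of $(s\theta,0)$. Then $(\theta',h'+h)\in\mathcal C$. The log-weight of a configuration is a sum of at most $n^2$ distinct parameters, so it differs by at most $3$ between this model and $(s\theta,h)$. All probabilities therefore agree to within a factor $e^6$. Lemmas 12 and 3 give mixing time $e^{\Omega(n)}$, a contradiction for large $n$.

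So for large slow instances, $(s\theta,0)$ is at distance at least $3/n$ from $\mathcal C$. If the distance were zero for all but finitely many fast instances, computing it would decide an NP-hard problem. ∎

When $\mathcal C$ is convex and contains the origin, it also excludes all larger multiples of these instances.

## 6 The Construction

### 6.1 Sparse Eigenvalues

A constraint graph $\mathcal G$ has a normalized adjacency matrix $P$. It also has a symmetric matrix $A$, indexed by $V\times[q]$, with blocks $A_{uv}=\frac1d\sum_{e:u\to v}\Phi_e$. Since $0\le A_{uv}(a,b)\le P_{uv}$, we have $\|A\|_2\le q$.

**Definition 9.** A vector $z\in\mathbb R^{V\times[q]}$ is **$k$-sparse** if it has at most $k$ nonzero entries at each vertex. Set
$$\Lambda_k(\mathcal G)=\max\{z^TAz:\ \|z\|=1,\ z\text{ is }k\text{-sparse}\}.$$

A satisfiable graph has $\Lambda_1=1$. On the other hand, $\Lambda_1\ge d^{-1/2}$ as soon as the constraints at one vertex can all be satisfied. A gap in $\Lambda_1$ alone is therefore too small for Theorem 6. Instead we keep the gap and the degree constant, and let $k$ grow.

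**Theorem 10.** *For every $\eta>0$ there are $d$ and $C'$ such that the following is NP-hard for every $k\ge2$. Given a constraint graph of degree $d$, with an even number of vertices and at most $k^{C'}$ labels, decide whether it is satisfiable or $\Lambda_k\le\eta$.*

### 6.2 The Model

Fix
$$\eta=1/\lceil300/\gamma\rceil,\qquad\zeta=16\eta,\qquad w=1-4\zeta-3\eta=1-67\eta.$$
Take a constraint graph from Theorem 10, with $N$ vertices and $q$ labels. Let $Z$ be the normalized adjacency matrix of the bipartite double cover of a $\frac12$-expander on $N/2$ vertices, placed on $V$ in any way. This graph has constant degree $d'$ and no loops, and $m^TZm\le\frac12\|m\|^2$ whenever $m\perp\mathbf 1$.

Replace each vertex by a **cloud** of $k$ variables, so that $n=kN$. A state is a pair $(a,\sigma)\in[q]\times\{\pm1\}$ of a label and a sign, so $L=2q$. For distinct variables $i$ in cloud $u$ and $j$ in cloud $v$, set
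$$\theta^{ij}\big((a,\sigma),(b,\sigma')\big)=\frac2k\,1[\sigma=\sigma']\cdot\begin{cases}wA_{uv}(a,b)+\zeta Z_{uv},&u\ne v,\\-3\zeta-3\eta\,1[a=b],&u=v.\end{cases}\tag{1}$$

Variables in different clouds attract, and variables in one cloud repel weakly. A cloud uses at most $k$ labels at a time. When $\Lambda_k\le\eta$, the weak repulsion is therefore enough to cancel every collective effect of the attraction. When a satisfying labeling exists, the attraction dominates and the signs align.

**Lemma 11.** *If $\Lambda_k\le\eta$, then for all $0\le s\le k/4$ and all $h$, the model $(s\theta,h)$ has $t_{\rm rel}\le(1+\gamma)n$. Also $\tau(\epsilon)\le C_\Delta n\ln(n/\epsilon)$ for $\epsilon\le1/2$, where $\Delta$ bounds the degree of the MRF.*

Let $S_+,S_0,S_-$ be the sets on which $\sum_i\sigma_i$ is positive, zero and negative. Since $n$ is even, Lemma 3 applies to this partition.

**Lemma 12.** *There are $c',k_0>0$, depending only on $\gamma$, such that the following holds if $\mathcal G$ is satisfiable and $k\ge k_0$. For each $s\ge1+\gamma$ there is an $h$ for which $(s\theta,h)$ has $p(S_+)=p(S_-)$ and $p(S_0)\le e^{-c'n}$. If $s\ge(1+\ln L)/\eta$, one can take $h=0$.*

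*Proof of Theorem 6.* Take $k=\lfloor\Delta/(d+d'+1)\rfloor$, so the MRF has degree at most $\Delta$. Since $d$ does not depend on $k$, we have $k=\Omega_\gamma(\Delta)$ and $L=\Delta^{O_\gamma(1)}$.

If the entries of a table lie in an interval of length $\omega$, both versions of the dependency bound are at most $\omega/2$. By (1), all row and column sums of the bound are at most $w+\zeta+3\zeta+3\eta=1$.

Lemma 11 gives the fast case. Lemmas 12 and 3 give the slow case, since $n\ge k$ is large when $\Delta\ge C$. ∎

## 7 Conclusions

For general pairwise MRFs, the dependency bound of Liu and Domke locates the mixing threshold as accurately as any polynomial-time method can, up to a constant factor, unless P = NP. The same barrier applies to every fast-mixing set with free univariate terms and an efficient projection.

These are worst-case statements, and the number of states grows polynomially with the degree. They do not limit better criteria for Ising models or other fixed alphabets. It remains open whether the loss of $\ln\Delta$ for fixed univariate terms can be removed.

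## 8 Appendix

### 8.1 Proof of the Sparse Eigenvalue Gap

This section proves Theorem 10. We repeatedly use that, for symmetric $B$,
$$|y^TBy-z^TBz|\le\|B\|_2\,\|y-z\|\,(\|y\|+\|z\|).\tag{2}$$

The first step controls $\Lambda_1$, a close relative of the spectral relaxations of Dinur and Steurer [9]. The construction is Moshkovitz's fortification [20], with spectral expanders as in [4].

**Lemma 13.** *For every $\delta>0$, it is NP-hard to distinguish satisfiable constraint graphs from those with $\Lambda_1\le3\delta$. The degree and the number of labels depend only on $\delta$, and the number of vertices is even.*

*Proof.* Take an instance from Theorem 5, with matrix $A$ and $M$ vertices on each side. Put a $\delta$-expander on each side, and let $Y$ be the normalized adjacency matrix of their union.

The new graph has the same vertices. A new label at $v$ proposes one old label for each expander arc leaving $v$. A new arc is a walk $v\to u\to u'\to v'$ made of an expander arc, an old arc $e$ and an expander arc. It is satisfied if the labels that $v$ and $v'$ propose for $u$ and $u'$ along this walk satisfy $e$. The new graph is regular and bipartite, and it is satisfiable if the old one is. Call its matrix $A'$.

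Now suppose every old labeling satisfies at most a $\delta$ fraction of arcs. Let $z$ be a 1-sparse unit vector for the new graph. Since $A'$ is entrywise nonnegative, we may assume that $z$ puts a weight $\alpha_v\ge0$ on one label at each $v$.

Let $\nu_u$ be the distribution of the old labels proposed for $u$, where a proposal from $v$ has weight $\alpha_v$. If all these weights vanish, choose $\nu_u$ arbitrarily. Then
$$z^TA'z=(Y\alpha)^TB\,(Y\alpha),\qquad B_{uu'}=\nu_u^TA_{uu'}\nu_{u'}.$$
The matrix $B$ is symmetric and nonnegative with row sums at most one, so $\|B\|_2\le1$. Drawing old labels independently from the $\nu_u$ shows that $\mathbf 1^TB\mathbf 1\le2M\delta$.

Let $\bar\alpha$ be obtained from $\alpha$ by averaging on each side, with values $\alpha_{\rm L}$ and $\alpha_{\rm R}$. Then
$$\bar\alpha^TB\bar\alpha\le2M\delta\,\alpha_{\rm L}\alpha_{\rm R}\le\delta\|\bar\alpha\|^2\le\delta.$$
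Since $\|Y\alpha-\bar\alpha\|\le\delta$, inequality (2) gives $z^TA'z\le3\delta$. ∎

The next step passes from one label per vertex to many. In a high Cartesian power, a sparse vector is nearly 1-sparse along most coordinates. The entropy bound used to show this is the one from the standard proof of the edge-isoperimetric inequality on the cube.

**Lemma 14.** *Let $\mathcal G$ have $q$ labels and matrix $A$. On $\mathbb R^{V^r\times[q]^r}$, let $A_j$ act as $A$ on the pair $(u_j,a_j)$ and as the identity on the other coordinates. If $z$ has at most $\ell$ nonzero entries for each $u\in V^r$, then*
$$\frac1r\sum_{j=1}^rz^TA_jz\le\Big(\Lambda_1(\mathcal G)+2q\sqrt{\tfrac{\ln\ell}r}\Big)\|z\|^2.$$

*Proof.* Assume $\|z\|=1$, and draw $(U,X)=(u,a)$ with probability $z(u,a)^2$. By the chain rule for entropy, and because conditioning reduces entropy,
$$\sum_jH(X_j\mid X_{-j},U)\le H(X\mid U)\le\ln\ell.$$

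Form $z^{(j)}$ by keeping, for each $(u,a_{-j})$, only one entry of largest absolute value. Every distribution $\nu$ satisfies $1-\max\nu\le-\ln\max\nu\le H(\nu)$. Hence
$$\|z-z^{(j)}\|^2\le H(X_j\mid X_{-j},U).$$

For fixed $(u_{-j},a_{-j})$, the slice of $z^{(j)}$ is a 1-sparse vector on $V\times[q]$. Summing over slices gives $(z^{(j)})^TA_jz^{(j)}\le\Lambda_1(\mathcal G)$. By (2),
$$z^TA_jz\le\Lambda_1(\mathcal G)+2q\sqrt{H(X_j\mid X_{-j},U)}.$$
Average over $j$ and use concavity of the square root. ∎

The Cartesian power has degree proportional to $r$. However, $\|A_j\|_2\le q$ for every $r$, so a zig-zag product [22] can restore a constant degree.

*Proof of Theorem 10.* Take $\mathcal G$ from Lemma 13 with $\delta=\eta/6$, and let $q$ be its number of labels. Put $\mu=\eta/(8q)$, and choose $r=O_\eta(\ln k)$ with $\ln(kr)/r\le\mu^2$. Let $Y$ be a $\mu$-expander on $[r]$.

The new graph $\mathcal G'$ has vertices $V^r\times[r]$ and labels $[q]^r$. An arc from $(u,l)$ consists of an expander arc $l\to j$, an arc $e:u_j\to v_j$ of $\mathcal G$, and an expander arc $j\to l'$. It ends at $(v,l')$, where $v_{-j}=u_{-j}$. Labels $a,b$ satisfy it if $a_{-j}=b_{-j}$ and $\Phi_e(a_j,b_j)=1$.

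This graph is loopless and has an even number of vertices. Its degree depends only on $\eta$, and it has $q^r=k^{O_\eta(1)}$ labels. For fixed $k$ it can be built in polynomial time. If $a^*$ satisfies $\mathcal G$, then labeling $(u,l)$ by $(a^*_{u_1},\dots,a^*_{u_r})$ satisfies $\mathcal G'$.

Suppose instead that $\Lambda_1(\mathcal G)\le\eta/2$. Let $z$ be a $k$-sparse unit vector for $\mathcal G'$, split as $(z_1,\dots,z_r)$ according to $l$. Put $y_j=\sum_lY_{jl}z_l$ and $\bar z=\frac1r\sum_lz_l$. The quadratic form of $\mathcal G'$ at $z$ equals $\sum_jy_j^TA_jy_j$, and
$$\sum_j\|y_j-\bar z\|^2\le\mu^2,\qquad\sum_j\|y_j\|^2\le1,\qquad r\|\bar z\|^2\le1.$$
The vector $\bar z$ has at most $kr$ nonzero entries for each $u$. Applying (2) to the direct sum of the $A_j$, and then Lemma 14, gives
$$\sum_jy_j^TA_jy_j\le\sum_j\bar z^TA_j\bar z+2q\mu\le\frac\eta2+4q\mu=\eta.\qquad∎$$

### 8.2 Proof of Fast Mixing

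We first give a spectral gap criterion. It uses the Bochner-type identity of [6, 17] and the duality argument familiar from the Brascamp–Lieb inequality. Guo, Spielman and Zhang [14] prove a closely related criterion for Ising models, and also treat antiferromagnetic systems on complete graphs. We claim no novelty for this step, and prove the form we need.

For a configuration $y$, let $T(y)$ be the $n\times n$ matrix with zero diagonal and entries $e^{\theta^{ij}(y_i,y_j)}-1$.

**Lemma 15.** *If $\lambda_{\max}(T(y))\le\lambda<1/2$ for every $y$, then $t_{\rm rel}\le n/(1-2\lambda)$ for every $h$.*

*Proof.* Write $K_{ij}(a,b)=e^{\theta^{ij}(a,b)}$. For a function $f$, define
$$c_i(x,a)=e^{h_i(a)}\prod_{j\ne i}K_{ij}(a,x_j),\qquad\kappa_i=\sum_ac_i(x,a),\qquad v_i(x,a)=c_i(x,a)\big(f(x^{i\to a})-f(x)\big).$$
Here $x^{i\to a}$ is $x$ with variable $i$ set to $a$, and $\kappa_i$ depends only on $x_{-i}$. Put
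$$\mathcal L_if=\sum_av_i(x,a)=\kappa_i(\mathbb E_if-f).$$
The operator $\mathcal L=\sum_i\mathcal L_i$ is self-adjoint in $L^2(p)$, and its kernel consists of the constants. Set
$$Q=\sum_i\mathbb E(\mathcal L_if)^2=\sum_i\mathbb E[\kappa_i^2\,\mathrm{Var}_if].$$

Fix $i\ne j$. The weight $p(x)c_i(x,a)c_j(x,b)K_{ij}(a,b)$ is unchanged by swapping $x_i$ with $a$, and also by swapping $x_j$ with $b$. Summing the product $(f(x^{i\to a})-f(x))(f(x^{j\to b})-f(x))$ over the four combinations of swaps gives
$$\big(f(x)-f(x^{i\to a})-f(x^{j\to b})+f(x^{i\to a,\,j\to b})\big)^2.$$
Thus $\mathbb E\sum_{a,b}K_{ij}(a,b)v_i(x,a)v_j(x,b)\ge0$, which rearranges to
$$\mathbb E[\mathcal L_if\,\mathcal L_jf]\ge-\,\mathbb E\sum_{a,b}(K_{ij}(a,b)-1)\,v_i(x,a)\,v_j(x,b).\tag{3}$$

For fixed $x$, draw the $y_i$ independently with probabilities proportional to $|v_i(x,\cdot)|$, arbitrarily if this vector vanishes. Put $\xi_i=\|v_i(x,\cdot)\|_1\,\mathrm{sign}\,v_i(x,y_i)$. Then
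$$\sum_{i\ne j}\sum_{a,b}(K_{ij}(a,b)-1)\,v_i(x,a)\,v_j(x,b)=\mathbb E_y[\xi^TT(y)\xi]\le\lambda\sum_i\|v_i(x,\cdot)\|_1^2.$$
By Cauchy–Schwarz, $\mathbb E\|v_i(x,\cdot)\|_1^2\le2\,\mathbb E[\kappa_i^2\mathrm{Var}_if]$. Summing (3) over $i\neq j$ therefore gives $\mathbb E(\mathcal Lf)^2\ge(1-2\lambda)Q$.

Given $g$ with mean zero, choose $f$ with $-\mathcal Lf=g$. Then
$$\mathbb Eg^2=\sum_i\mathbb E[\kappa_i\mathrm{Cov}_i(f,g)]\le\Big(Q\sum_i\mathbb E\,\mathrm{Var}_ig\Big)^{1/2}\le\Big(\frac{\mathbb Eg^2}{1-2\lambda}\sum_i\mathbb E\,\mathrm{Var}_ig\Big)^{1/2}.$$
Rearranging proves the claim. ∎

The next lemma turns this into a mixing bound that is uniform in $h$. It follows the entropic independence and warm start arguments of [1] and the shattering argument of [7].

**Lemma 16.** *Suppose the hypothesis of Lemma 15 holds with $\lambda\le1/4$, the degree is at most $\Delta$, and all entries of $\theta$ lie in $[-\frac12,\frac12]$. Then $\tau(\epsilon)\le C_\Delta n\ln(n/\epsilon)$ for all $h$ and all $\epsilon\le1/2$.*

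*Proof.* Lemma 15 gives $\mathrm{Var}\sum_if_i(x_i)\le2\sum_i\mathrm{Var}f_i(x_i)$ for every $h$.

Let $I(\nu_1,\dots,\nu_n)$ be the least value of $\mathrm{KL}(\nu\|p)$ among distributions with these marginals. This is the Legendre transform of the cumulant generating function of the indicators $1[x_i=a]$, $a<L$. At an interior point, its Hessian is the inverse covariance matrix of the indicators, under the choice of $h$ that produces those marginals. The Hessian of $\sum_i\mathrm{KL}(\nu_i\|p_i)$ is the inverse of the block-diagonal part of the same covariance matrix, so it is at most twice the Hessian of $I$. Both functions vanish to first order at the marginals of $p$. Integrating along a segment gives
$$\sum_i\mathrm{KL}(\nu_i\|p_i)\le2\,\mathrm{KL}(\nu\|p).\tag{4}$$
The hypothesis on $T$ passes to principal submatrices, so (4) also holds after conditioning on any set of variables.

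For $B\subseteq[n]$, let $D_B=\mathbb E_\nu\,\mathrm{KL}(\nu(\cdot|x_{-B})\,\|\,p(\cdot|x_{-B}))$. The chain rule and (4) give $\sum_{i\in B}D_{B\setminus i}\ge(|B|-2)D_B$. By downward induction, the average of $D_B$ over sets of size $m$ is at least $\frac{m(m-1)}{n(n-1)}\mathrm{KL}(\nu\|p)$. So if $B$ contains each variable independently with probability $\alpha$,
$$\mathbb E_BD_B\ge\alpha^2\,\mathrm{KL}(\nu\|p).$$

Given $x_{-B}$, the distribution $p$ is a product over the connected components $W$ of $B$. Tensorization of entropy gives $D_B\le\sum_WD_W$. On $W$, the log-density with respect to a product measure has oscillation at most $\Delta|W|/2$. The Holley–Stroock comparison [16] then gives $D_W\le e^{\Delta|W|}\sum_{i\in W}D_{\{i\}}$.

At most $(e\Delta)^j$ connected sets of size $j$ contain a given variable. Taking $\alpha=1/(2\Delta e^{\Delta+1})$, we obtain
$$\alpha^2\,\mathrm{KL}(\nu\|p)\le\sum_iD_{\{i\}}\sum_{j\ge1}(e\Delta\alpha e^\Delta)^j=\sum_iD_{\{i\}}.$$
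Resampling variable $i$ lowers the divergence by $D_{\{i\}}$. By convexity, each Gibbs step multiplies the divergence by at most $1-\alpha^2/n$.

After $\lceil n\ln(2n/\epsilon)\rceil$ steps, every variable has been updated except with probability at most $\epsilon/2$. Fix a sequence of update positions for which this happens, and let $\pi_i\propto e^{h_i}$. Whatever the past, an update of $i$ produces $a$ with probability at most $e^\Delta\pi_i(a)$. Applying this to the last update of each variable bounds the law of the chain by $e^{\Delta n}\prod_i\pi_i$. Since $p\ge e^{-\Delta n}\prod_i\pi_i$, the divergence is then at most $2\Delta n$.

By Pinsker's inequality, a further $O(\alpha^{-2}n\ln(\Delta n/\epsilon))$ steps bring the total variation distance below $\epsilon/2$. ∎

*Proof of Lemma 11.* Put $t=2s/k\le1/2$. Fix a configuration with labels $a_i$, and form the matrix $T$ for the parameters $s\theta$. Entries between variables of opposite sign vanish, so it suffices to consider a vector $\xi$ supported on the variables of one sign. Define
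$$z_{u,a}=\sum_{i\in\text{cloud }u,\ a_i=a}\xi_i,\qquad y_u=\sum_az_{u,a}.$$
Each cloud has $k$ variables, so $z$ is $k$-sparse.

Between distinct clouds, the entry of $T$ is
$$\big(e^{t\zeta Z_{uv}}-1\big)+e^{t\zeta Z_{uv}}\big(e^{twA_{uv}(a,b)}-1\big).$$
Since $e^t<2$, the first term lies in $[0,2t\zeta Z_{uv}]$ and the second in $[0,2tA_{uv}(a,b)]$. The first depends only on the clouds, and the second only on the clouds and labels. With absolute values taken entrywise, these entries contribute to $\xi^TT\xi$ at most
$$2t\zeta\,|y|^TZ|y|+2t\,|z|^TA|z|\le2t\zeta\|y\|^2+2t\eta\|z\|^2.$$

Within a cloud, the off-diagonal entry is $-\rho_0-\rho_11[a=b]$, where
$$\rho_0=1-e^{-3t\zeta},\qquad\rho_1=e^{-3t\zeta}(1-e^{-3t\eta}).$$
These entries contribute exactly
$$-\rho_0\|y\|^2-\rho_1\|z\|^2+(\rho_0+\rho_1)\|\xi\|^2.$$
We have $3t(\zeta+\eta)=51t\eta<0.1$. The mean value theorem gives $\rho_0\ge2t\zeta$, $\rho_1\ge2t\eta$ and $\rho_0+\rho_1\le26\eta$. Adding the two contributions,
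$$\xi^TT\xi\le26\eta\|\xi\|^2.$$

Lemma 15 now gives $t_{\rm rel}\le n/(1-52\eta)\le(1+\gamma)n$. All entries of $s\theta$ are at most $t$ in absolute value, so Lemma 16 gives the mixing time. ∎

### 8.3 Proof of Slow Mixing

*Proof of Lemma 12.* Let $a^*$ be a satisfying labeling, so that $A_{uv}(a^*_u,a^*_v)=P_{uv}$. Let $m_u$ be the average sign in cloud $u$, and put
$$G=wP+\zeta Z-(3\zeta+3\eta)I.$$
By the expansion of $Z$,
$$G\mathbf 1=(1-102\eta)\mathbf 1,\qquad m^TGm\le(1-110\eta)\|m\|^2\quad\text{for }m\perp\mathbf 1.\tag{5}$$
The set $S_0$ is exactly where $m\perp\mathbf 1$. All univariate terms used below ignore the signs, so $p(S_+)=p(S_-)$.

*The case $s\ge1+\gamma$.* In cloud $u$, give every label other than $a^*_u$ a univariate penalty, and let the penalty tend to infinity. In the limit only the signs are random, with weight proportional to $\exp(\frac{sk}2m^TGm)$. Define
$$\Psi_k(\beta)=\max_{0\le j\le k}\Big[\frac\beta2\Big(\frac{2j}k-1\Big)^2+\frac1k\ln\binom kj\Big],$$
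and put $\beta_1=s(1-102\eta)$ and $\beta_2=s(1-110\eta)$.

By (5), the total weight of $S_0$ is at most $(k+1)^Ne^{n\Psi_k(\beta_2)}$. The configurations in which all $m_u$ are equal have total weight at least $e^{n\Psi_k(\beta_1)}$. In the limit, therefore,
$$-\frac1n\ln p(S_0)\ge\Psi_k(\beta_1)-\Psi_k(\beta_2)-\frac{\ln(k+1)}k.\tag{6}$$

The function $\Psi_k$ is convex and nondecreasing, so the right side is smallest at $s=1+\gamma$. There $\beta_1>\beta_2>1$, because $\eta\le\gamma/300$. As $k\to\infty$, $\Psi_k(\beta)$ converges to
$$\Psi(\beta)=\max_{|m|\le1}\Big[\frac{\beta m^2}2+H\Big(\frac{1+m}2\Big)\Big],$$
where $H$ is the binary entropy. For $\beta>1$ the bracket has positive second derivative at $m=0$, so its maximizer is nonzero. Hence $\Psi(\beta_1)>\Psi(\beta_2)$.

For $k\ge k_0(\gamma)$, the right side of (6) is thus at least $2c'$, for some $c'\in(0,1]$ depending only on $\gamma$. A large finite penalty then gives $p(S_0)\le e^{-c'n}$.

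*The case $h=0$.* Let $E(x)=\sum_{i<j}\theta^{ij}(x_i,x_j)$. Define $E_0\ge E$ by replacing $A_{uv}(a,b)$ with $P_{uv}$ in (1) and deleting the term $-3\eta1[a=b]$. For a constant $b_0$,
$$E_0(x)=b_0+\tfrac k2\,m^T(G+3\eta I)\,m.$$
On $S_0$, inequality (5) and $\|m\|^2\le N$ give $E(x)\le b_0+\frac n2(1-107\eta)$.

Let $x^*$ give the state $(a^*_u,+1)$ to every variable in cloud $u$. The deleted term has total size at most $3\eta n$, so
$$E(x^*)\ge b_0+\tfrac n2(1-99\eta)-3\eta n.$$
Thus $E(x^*)-E(x)\ge\eta n$ for every $x\in S_0$, and $p(S_0)\le L^ne^{-s\eta n}$. This is at most $e^{-n}$ when $s\ge(1+\ln L)/\eta$. ∎
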